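# THE OPTIMAL ANGULAR BREAKDOWN POINT OF HIGH DIMENSIONAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

The angular breakdown point is the smallest fraction of outliers that can turn the coefficient vector of a classifier at least a right angle away from its target. It remains meaningful when the dimension $p$ is too large, relative to the sample size $n$, for the target to be estimated consistently. We ask how high it can be in this setting. For two Gaussian classes with means $\pm\mu$, with $p/n\to\infty$ and $n\|\mu\|^2/p\to\kappa>0$, we show that the optimal value is $\kappa/(1+\kappa)$ for $\kappa\le1/2$ and $1/2-1/\{8\kappa(1+\kappa)\}$ for $\kappa\ge 1/2$. It is attained by a classifier defined through two convex programs. We also find the best bounded loss for ridge penalized large margin classification, and show that it falls short of the optimum for every $\kappa>0$. Finally, when $p$ exceeds $n^2\|\mu\|^2$ by a fixed factor, one outlier breaks every orthogonally equivariant classifier, even if its error on clean data tends to zero.

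*Key words and phrases.* Breakdown point, classification, Gram matrix, high dimension low sample size, loss function, minimax robustness.

## 1. Introduction

Classification problems with far more variables than observations are common in genomics and imaging. The training samples may contain outliers, and it is important to know how many a classifier can tolerate. The breakdown point of Donoho and Huber (1983) concerns the norm of an estimate, whereas a linear classifier is governed by a direction. Zhao, Yu and Liu (2018) therefore introduced the angular breakdown point. They showed that it equals $1/n$ for linear large margin classifiers with unbounded losses, and gave lower bounds for bounded losses. They also applied it to a high dimensional Gaussian example, and proposed choosing the loss to make it large. Werner (2021) developed a related criterion for ranking.

The criterion has a feature that seems to have gone unused. It requires only that the estimate have a positive inner product with the target. This can hold, and classification can be nearly perfect, when the estimation error is much larger than the target itself. How much contamination can the best classifier withstand in that situation?

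The theory of robust mean estimation does not answer this question. For a small contamination fraction $\alpha$, the optimal error for a Gaussian mean has order $\sqrt{p/n}+\alpha$ [Chen, Gao and Ren (2018), Minasyan and Zhivotovskiy (2023)]; see Peng and Neykov (2026) for rates near $\alpha=1/2$. These bounds control the sign of the inner product only when $n\|\mu\|^2/p$ exceeds an unspecified constant. Closer to our setting, Canonne et al. (2023) studied robust mean testing with fewer observations than variables. They filtered the Gram matrix and obtained sample sizes that are optimal up to logarithmic factors for bounded $\|\mu\|$. Nakayama (2026) found exact failure thresholds for the hard margin SVM with random outliers, using the high dimensional geometry of Hall, Marron and Neeman (2005). To our knowledge, the threshold for the best classifier against arbitrary outliers has not been determined.

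In this paper, we determine it when $p/n\to\infty$. Below the threshold, an explicit classifier has misclassification error tending to zero under every contamination. Above it, every linear classifier can be made no better than random guessing for some $\mu$ of the given length.

Section 2 gives the setting and a motivating example. Section 3 derives the optimal angular breakdown point. Section 4 treats bounded losses and the case where a few outliers suffice. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Setting and motivation

### 2.1. Angular breakdown point in the Gaussian model

Let $\mathbb Z_n=\{(x_i,y_i):1\le i\le n\}$ be i.i.d. copies of $(X,Y)$, where $Y$ is uniform on $\{-1,1\}$ and
$$X\mid Y\sim N(Y\mu,I_p),\qquad \mu=ru,\quad r>0,\quad\|u\|=1 .$$
These are the class distributions in Examples 1 and 2 of Zhao, Yu and Liu (2018). A linear classifier is a rule $\operatorname{sign}(\hat b+\hat\beta^Tx)$ whose coefficients are Borel functions of the sample. For $\hat\beta\neq0$, its misclassification error is
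$$\frac12\Phi\Big(-\frac{\hat\beta^T\mu+\hat b}{\|\hat\beta\|}\Big)+\frac12\Phi\Big(-\frac{\hat\beta^T\mu-\hat b}{\|\hat\beta\|}\Big),$$
which is at least $1/2$ exactly when $\hat\beta^T\mu\le0$.

**DEFINITION 1** [Zhao, Yu and Liu (2018)]. The population angular breakdown point $\varepsilon(\hat\beta,\mu,\mathbb Z_n)$ is the smallest $m/n$ such that $\hat\beta(\tilde{\mathbb Z}_n)^T\mu\le0$ for some sample $\tilde{\mathbb Z}_n$ differing from $\mathbb Z_n$ in at most $m$ observations. The sample angular breakdown point is defined in the same way with $\hat\beta(\mathbb Z_n)$ in place of $\mu$.

We allow $m=0$, and assign the value $1$ if no such sample exists. The outliers may depend on $\mu$ and on $\mathbb Z_n$. We make the following assumption throughout.

(A1) $n\to\infty$, $\gamma:=\sqrt{n/p}\to0$ and $\kappa_n:=nr^2/p\to\kappa\in[0,\infty)$.

For any sample, clean or contaminated, write
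$$v_i=y_ix_i/\sqrt p,\qquad G=(v_i^Tv_j)_{i,j\le n},\qquad \Delta=G-I-\kappa_n\mathbf 1\mathbf 1^T/n .$$
Matrix norms are operator norms. For a clean sample, $\|\Delta\|=O_P(\gamma)$. The squared cosine of the angle between $\sum_i v_i$ and $\mu$ then converges in probability to $\kappa/(1+\kappa)$.

### 2.2. Effect of outliers in high dimensions

*Toy example.* Let $r=n$ and $p=2n^4$. The mean classifier $\hat\beta=\sum_i y_ix_i$, $\hat b=0$, has error $\Phi\{-(1+o_P(1))\sqrt{n/2}\}$. The component of $\hat\beta$ along $u$ is about $n^2$, but each observation has length about $\sqrt2\,n^2$. Turning one vector $y_ix_i$ toward $-u$ therefore reverses the sign of $\hat\beta^T\mu$. Since $u$ is nearly orthogonal to the span of the other observations, this can be done by a rotation that fixes all of them. The Gram matrix does not change, so no inspection of lengths or angles reveals the outlier.

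Thus a harmful outlier need not be extreme, and bounding the loss is not enough. Theorem 4 makes this example precise.

## 3. Optimal angular breakdown point

Define
$$\varepsilon^*(\kappa)=\begin{cases}\dfrac{\kappa}{1+\kappa},&0\le\kappa\le1/2,\\[2ex] \dfrac12-\dfrac1{8\kappa(1+\kappa)},&\kappa\ge1/2.\end{cases}$$
The two branches meet at $\varepsilon^*(1/2)=1/3$.

### 3.1. An upper bound for all linear classifiers

**THEOREM 1.** *Assume* (A1) *with $\kappa>0$, and let $\alpha>\varepsilon^*(\kappa)$. For any sequence of linear classifiers, possibly depending on $r$, there are vectors $\mu_n$ of length $r$ such that*
$$P_{\mu_n}\{\varepsilon(\hat\beta,\mu_n,\mathbb Z_n)\le\alpha\}\to1 .$$

The proof constructs one data set with several explanations, each with its own set of outliers, whose mean vectors sum to zero. The data consist of two groups that contradict each other and a third group that is compatible with both. In the extremal construction, the contradicting groups vanish when $\kappa\le1/2$ and have positive mass when $\kappa>1/2$. This accounts for the two branches.

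### 3.2. A classifier that attains the bound

Put $R=1+\kappa_n+\gamma^{1/2}$ and $L=\frac18\log(p/n)$. The classifier is a weighted mean, computed in two steps.

*Step 1.* Let $w$ maximize $\sum_i\log w_i$ over $w\in(0,1]^n$ subject to $\|\sum_iw_iv_iv_i^T\|\le R$. Retain the indices $\mathcal I=\{i:w_i\ge1/L\}$.

*Step 2.* For $a\in\mathbb R^{\mathcal I}$, let $D_a=\operatorname{diag}(e^{La_i})$. Solve
$$\max_a\ \sum_{i\in\mathcal I}\Big\{a_i-\frac12(a_i)_+^2\Big\}\qquad\text{s.t.}\quad\|D_a\Delta_{\mathcal I\mathcal I}D_a\|\le RL. \tag{3.1}$$
Set $\psi_i=(a_i)_+$, $\hat\beta_*=\sum_{i\in\mathcal I}\psi_iv_i$ and $\hat b=0$.

Both programs are convex, and neither uses the contamination fraction. Step 1 is a form of spectral reweighting [Diakonikolas et al. (2019), Steinhardt, Charikar and Valiant (2018)], with the proportional fairness objective of Kelly (1997).

To motivate Step 2, imagine a graph joining pairs of observations that cannot both be clean. Removing a fractional matching of this graph takes at least as much weight from the outliers as from the clean points. Minimizing the sum of squares of the remaining weights is dual to maximizing the objective in (3.1) subject to $a_i+a_j\le0$ on the edges. Such decompositions go back to Nemhauser and Trotter (1975) and Fujishige (1980). The constraint in (3.1) is a spectral substitute for the edge constraints, needed because a contradiction may be visible only in large groups of observations.

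**THEOREM 2.** *Assume* (A1) *with $\kappa>0$, and let $0<\alpha<\varepsilon^*(\kappa)$. There is a constant $c>0$ such that, with probability tending to one uniformly over $\|\mu\|=r$, every sample obtained by replacing at most $\alpha n$ observations satisfies*
$$u^T\hat\beta_*\ge c\|\hat\beta_*\|>0 .$$
*In particular, the misclassification error is at most $\Phi(-cr)$, which tends to zero.*

Theorems 1 and 2 together give
$$\sup_{\hat\beta}\ \inf_{\|\mu\|=r}E_\mu\,\varepsilon(\hat\beta,\mu,\mathbb Z_n)\longrightarrow\varepsilon^*(\kappa).$$
For $\kappa\le1/2$, the optimal breakdown point is therefore the limiting squared cosine between the clean sample mean and the true mean.

## 4. Large margin and equivariant classifiers

### 4.1. The best bounded loss

We next consider the choice of loss raised by Zhao, Yu and Liu (2018, Section 7). We fix the intercept at its true value zero and take a global minimizer of
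$$\frac1n\sum_{i=1}^n\ell(y_i\beta^Tx_i)+\lambda\|\beta\|^2,\qquad\lambda>0. \tag{4.1}$$
Both $\ell$ and $\lambda$ may depend on $n$, $p$ and $r$. The loss satisfies the following assumption.

(A2) $\ell$ is continuous and nonincreasing, $\ell(\infty)=0<\ell(0)$ and $C_\ell:=\ell(-\infty)<\infty$.

Let $\varepsilon_{\rm LM}(\kappa)$ be the root in $(0,1/2)$ of $\alpha=\kappa(1-\alpha)(1-2\alpha)$.

**THEOREM 3.** *Assume* (A1) *with $\kappa>0$.*

(i) *For any losses satisfying* (A2) *and any tuning parameters, the population angular breakdown point of* (4.1) *is at most $\varepsilon_{\rm LM}(\kappa)+o_P(1)$.*

(ii) *For $\ell(s)=(1-s_+^2)_+$ and $\lambda=(2+\sqrt{p/n})^2$, it converges in probability to $\varepsilon_{\rm LM}(\kappa)$.*

Direct substitution gives $\varepsilon^*>\kappa(1-2\varepsilon^*)$ on both branches. Hence $\varepsilon_{\rm LM}(\kappa)<\varepsilon^*(\kappa)$ for every $\kappa>0$, and no choice of loss in (4.1) is optimal among all classifiers. Table 1 evaluates the two formulas.

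**TABLE 1.** *Limiting angular breakdown points*

| $\kappa$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Best bounded loss | 0.149 | 0.219 | 0.293 | 0.360 | 0.412 |
| Best linear classifier | 0.200 | 0.333 | 0.438 | 0.479 | 0.494 |

### 4.2. Breakdown by a few outliers

When $\kappa=0$, the relevant quantity is the number of outliers. Call a classifier *equivariant* if replacing every $x_i$ by $Qx_i$ changes $\hat\beta$ to $Q\hat\beta$, for each orthogonal matrix $Q$. This includes any ridge penalized large margin classifier with a unique solution, with or without an intercept. It also includes $\hat\beta_w=\sum_iw_iv_i$, where $w$ comes from Step 1.

**THEOREM 4.** *Assume* (A1) *with $\kappa=0$, and fix $\delta\in(0,1/4)$. Each of the following holds with probability tending to one.*

(i) *For any given sequence of equivariant classifiers,*
$$n\,\varepsilon(\hat\beta,\mu,\mathbb Z_n)\le\lfloor(1+\delta)n^2r^2/p\rfloor+1.$$

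(ii) *If $nr^2\to\infty$, then $n\,\varepsilon(\hat\beta_w,\mu,\mathbb Z_n)>(1-\delta)n^2r^2/p$.*

(iii) *The sample angular breakdown point of $\hat\beta_w$ is at least $1/4-\delta$.*

Thus $p=n^2r^2$ is the sharp threshold at which one outlier defeats every equivariant classifier. In the toy example, $\hat\beta_w$ has vanishing error on clean data and population breakdown point $1/n$, while its sample breakdown point is at least about $1/4$. The sample criterion therefore cannot stand in for the population criterion in high dimensions.

## 5. Discussion

In high dimensions, robustness can require many more observations than accuracy. Under (A1), the mean classifier has vanishing error on clean data once $n\gg p/r^4$. Tolerating a fraction $\alpha\le1/3$ of outliers requires, to first order, $\{\alpha/(1-\alpha)\}\,p/r^2$ observations.

The classifier $\hat\beta_*$ uses $r$, but the optimal value does not depend on knowing it. Choose $\hat\kappa\ge0$ and a set $T$ of at least $n/2$ indices to minimize $\|(G-I-\hat\kappa\mathbf 1\mathbf 1^T/n)_{TT}\|$. The minimum is $O_P(\gamma)$, and $T$ contains at least $(1/2-\alpha)n$ clean points. Restricting to those points gives $\hat\kappa-\kappa_n=O_P(\gamma)$ uniformly over contaminations, and the proof of Theorem 2 applies with $\hat\kappa$ used in Steps 1 and 2. This preliminary search is combinatorial.

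Our results are asymptotic, and the error terms in the proof of Theorem 2 decay only as powers of $\log(p/n)$. They also assume isotropic noise. The exact optimum for bounded $p/n$, or for a general covariance matrix, is not determined here.

## APPENDIX: PROOFS

### A.1. Preliminaries

For the clean sample, let $\Xi$ have rows $(y_ix_i-\mu)^T$ and put $g=\Xi u$. Let $\mathcal E$ be the event that $\|g\|\le2\sqrt n$ and all singular values of $\Xi$ lie within $2\sqrt n$ of $\sqrt p$. By Gaussian concentration and Davidson and Szarek (2001, Theorem II.13), $P(\mathcal E)\ge1-3e^{-n/2}$. For the clean sample,
$$\Delta=\Xi\Xi^T/p-I+(r/p)(\mathbf 1g^T+g\mathbf 1^T).$$

Let $S$ index the unchanged observations of a contaminated sample, and let $O$ index the others. On $\mathcal E$, for large $n$ and a constant $C$,
$$\|\Delta_{SS}\|\le C\gamma,\qquad\sum_{i\in S}1/w_i\le n. \tag{A.1}$$
The first bound follows from the preceding display. It implies that the indicator $\mathbf 1_S$ satisfies the norm constraint of Step 1. The second bound then says that the derivative of $\sum\log w_i$ in the direction $\mathbf 1_S-w$ is nonpositive.

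For an index set $K$, write $\nu(K)=|K|/n$ and $\int_Kf=n^{-1}\sum_{i\in K}f_i$. For a vector $t$, define
$$N_\pm=\frac14\int_K(t\pm1)^2,\qquad\Lambda_K(t)=2\sqrt{N_+N_-}+\frac12\int_K(t^2-1).$$
The matrix $tt^T-\mathbf 1\mathbf 1^T$ is the symmetric part of $(t+\mathbf 1)(t-\mathbf 1)^T$. It follows that $\Lambda_K(t)$ is the positive part of the largest eigenvalue of $(tt^T-\mathbf 1\mathbf 1^T)_{KK}/n$.

For $0<\alpha<1/2$, put $q=1-\alpha$ and $\eta=1/2-\alpha$. For $0<\tau\le\alpha$, let
$$f_1=q+\frac{\eta^2}\tau,\qquad f_2=\tau+2\eta+\frac{\eta^2}\tau,\qquad F(\tau)=2\sqrt{f_1f_2}+2\eta+\frac{2\eta^2}\tau .$$

**LEMMA 1.** *If $\alpha<\varepsilon^*(\kappa)$, then $F>1/\kappa$ on $(0,\alpha]$. If $\alpha>\varepsilon^*(\kappa)$, then $F<1/\kappa$ on some open subinterval of $(0,\alpha)$.*

PROOF. The variable $s=(q\tau+\eta^2)^{1/2}$ ranges over $(\eta,1/2]$, and
$$F(\tau)=\frac{2(s+\eta)(\tau+\eta)}{\tau}=\frac{2s^2+\eta}{s-\eta}.$$
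Hence $F-1/\kappa$ has the sign of $\eta-\phi(s)$, where $\phi(s)=(s-2\kappa s^2)/(1+\kappa)$. The maximum of $\phi$ on $[0,1/2]$ is attained at $s=\min\{1/2,1/(4\kappa)\}$ and equals $1/2-\varepsilon^*(\kappa)$. Since $\phi(s)>\eta$ forces $s>\eta$, both claims follow. □

### A.2. Proof of Theorem 1

It suffices to show, for each $\alpha\in(\varepsilon^*(\kappa),1/2)$, that the breakdown point is at most $\alpha+o_P(1)$ along some sequence $\mu_n$.

*Blocks and scenarios.* By Lemma 1, choose $\tau\in(0,\alpha)$ such that $F(\tau)<1/\kappa$ and $\tau/(2\tau+2\eta)=j/k$ for positive integers $j,k$. Divide the indices into $k+2$ blocks of sizes $n\nu_l+O(1)$. Two blocks $A_+,A_-$ have $\nu_l=\alpha-\tau$. The other blocks $T_1,\dots,T_k$ have $\nu_l=(2\tau+2\eta)/k$.

A *scenario* declares one of the $A$ blocks and $j$ of the $T$ blocks to be outlying. These have total mass $\alpha$. Associate with it the vector $t\in\mathbb R^{k+2}$ equal to $1$ on clean blocks, $-1$ on the outlying $A$ block and $-1-2\eta/\tau$ on outlying $T$ blocks. By the choice of $j/k$, these vectors sum to zero over all scenarios.

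Compute $N_\pm$ and $\Lambda$ with block weights $\nu_l$. If the outlying $A$ block is omitted, then $(N_+,N_-)=(f_1,f_2)$. If the clean $A$ block is omitted, then $(N_+,N_-)=(f_2,f_1)$. In both cases, $\Lambda=F(\tau)<1/\kappa$. Therefore, with
$$\Gamma^0=\mathbf 1\mathbf 1^T+\kappa^{-1}\operatorname{diag}(1/\nu_l),$$
the matrix $\Gamma^0-tt^T$ is positive definite after deletion of either $A$ index.

Write $\Gamma[c]$ for a symmetric matrix $\Gamma$ with its $(A_+,A_-)$ and $(A_-,A_+)$ entries replaced by $c$. Choose $c$ so that the Schur complement of the $T$ indices in $\Gamma^0[c]-tt^T$ is diagonal. Its two diagonal entries are positive, so
$$\Gamma^0[c]\succ tt^T. \tag{A.2}$$
Permuting the $T$ blocks or exchanging the $A$ blocks preserves $\Gamma^0[c]$. Hence the same $c$ works for every scenario.

*A common contaminated sample.* Draw $u$ uniformly from the unit sphere, and draw a clean sample with $\mu=ru$. Let $\bar z_l$ be the mean of $y_ix_i/r$ over block $l$. Let $\Gamma$ be the Gram matrix of these means and put $d_l=u^T\bar z_l$. Then $\Gamma\to\Gamma^0$ and $d\to\mathbf 1$ in probability. By (A.2), with probability tending to one,
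$$\Gamma[c]\succ(d\circ t)(d\circ t)^T\quad\text{for every scenario}, \tag{A.3}$$
where $\circ$ is the entrywise product.

On this event, choose vectors $e_l\in\mathbb R^p$ with Gram matrix $\Gamma[c]$, and a unit vector $e_0$ orthogonal to them, as measurable functions of $\Gamma$. For each scenario, let $u_t$ be the vector in the span of the $e_l$ with $u_t^Te_l=d_lt_l$. By (A.3), $\|u_t\|<1$. Since $u_t$ is linear in $t$, the $M=4\binom kj$ unit vectors
$$u_t^\pm=u_t\pm(1-\|u_t\|^2)^{1/2}e_0$$
sum to zero. Let $Q$ be an independent Haar orthogonal matrix. Define $\tilde{\mathbb Z}_n$ by keeping the labels and setting
$$y_i\tilde x_i=rQe_l+(y_ix_i-r\bar z_l),\qquad i\text{ in block }l .$$
For at least one scenario and sign, $\hat\beta(\tilde{\mathbb Z}_n)^TQu_t^\pm\le0$.

*Each scenario comes from the model.* Fix a scenario and a sign. The families $(u,\bar z_l:l\text{ clean})$ and $(u_t^\pm,e_l:l\text{ clean})$ have the same Gram matrix. Choose an orthogonal matrix $Q_0$, measurable in $(u,(\bar z_l)_l)$, that maps the first to the second. Put $Q_0=I$ when (A.3) fails. Then $QQ_0$ is Haar distributed and independent of $u$ and the clean sample.

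The family $(u,(\bar z_l)_l)$ is rotation invariant in law. It is independent of the labels and the residuals $y_ix_i-r\bar z_l$. Applying $QQ_0$ to this family, while keeping the labels and residuals, thus gives an exact draw from the model with a uniform direction. On (A.3), that direction is $Qu_t^\pm$, and the sample agrees with $\tilde{\mathbb Z}_n$ on every clean block.

A union bound over the $M$ choices shows that, under the uniform prior,
$$P\{\varepsilon\le\alpha+O(1/n)\}\ge(1-o(1))/M .$$
The same bound therefore holds at some fixed $\mu_n$.

*Concentration.* We finish with a concentration argument of the kind used for poisoning by Mahloujifar, Diochnos and Mahmoody (2019). For fixed $\mu_n$, the quantity $n\varepsilon$ is the Hamming distance from $\mathbb Z_n$ to a fixed Borel set. It is universally measurable, and changes by at most one when one observation changes. The Efron–Stein inequality gives $\operatorname{Var}(\varepsilon)\le1/(2n)$. By Chebyshev's inequality and the last display, $E\varepsilon\le\alpha+O(n^{-1/2})$. Hence $\varepsilon\le\alpha+o_P(1)$. □

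### A.3. Proof of Theorem 2

Work on $\mathcal E$ with $n$ large. Restrict all vectors and matrices to $\mathcal I$, and replace $S,O$ by their intersections with $\mathcal I$. Step 1 and (A.1) give
$$\nu(S)\ge q-1/L,\qquad\nu(O)\le\alpha,\qquad\|G\|\le RL,\qquad\|\Delta\|\le RL .$$
The last bound holds because $\Delta$ is a difference of two positive semidefinite matrices of norm at most $RL$.

*Convexity.* The constraint in (3.1) is convex; compare Sezginer and Overton (1990). Indeed, for $\bar a=(a+a')/2$, the symmetric matrix $D_{\bar a}\Delta D_{\bar a}$ is similar to $D_a\Delta D_{a'}$, whose square is $(D_a\Delta D_a)(D_{a'}\Delta D_{a'})$. Thus
$$\|D_{\bar a}\Delta D_{\bar a}\|^2\le\|D_a\Delta D_a\|\,\|D_{a'}\Delta D_{a'}\|.$$

The objective tends to $-\infty$ as $\|a\|\to\infty$, so a maximizer $a$ exists. Strict concavity in the positive coordinates makes $\psi$ unique. Decreasing a coordinate preserves feasibility, so $a\le1$ and $0\le\psi\le1$. The gradient of the objective is $1-\psi$. If $\|D_{a'}\Delta D_{a'}\|\le8RL$, then $a'-(2/L)\mathbf 1$ is feasible, and optimality gives
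$$\int_{\mathcal I}(1-\psi)(a'-a)\le2/L. \tag{A.4}$$

*Two perturbations.* We apply (A.4) to vectors with $a'\le2$ on $S$ and $a'\le a$ on $O$. For these, the $S\times S$ block of $D_{a'}\Delta D_{a'}$ has norm at most $e^{4L}C\gamma=C\le RL$. The $O\times O$ block also has norm at most $RL$.

First take $a'=a+\mathbf 1_S-\mathbf 1_O$. The off-diagonal blocks are unchanged, so (A.4) yields
$$\int_S\psi-\int_O\psi\ge2\eta-o(1). \tag{A.5}$$

Next put $h=L^{-3/4}$ and define
$$U_\theta=\{i\in O:a_i>\theta\},\qquad V_\theta=\{i\in S:a_i>h-\theta\},\qquad B_\theta=S\setminus V_\theta .$$
For $\theta\in[h,1]$, take $a'=a+h\mathbf 1_{B_\theta}-h\mathbf 1_{U_{\theta-2h}}$. The $S\times O$ block splits into three parts, each of norm at most $RL$:

- On $V_\theta\times O$, no row or column factor increases.
- On $B_\theta\times U_{\theta-2h}$, the entries are unchanged.
- On $B_\theta\times(O\setminus U_{\theta-2h})$, we have $a_i'\le2h-\theta$ and $a_j'\le\theta-2h$, so the norm is at most $\|\Delta\|$.

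Thus (A.4) applies. Since $\psi=0$ on $B_\theta$, it gives
$$\nu(B_\theta)\le\int_{U_{\theta-2h}}(1-\psi)+2L^{-1/4}. \tag{A.6}$$

*Sets that look clean.* For $\theta\in[h,1]$, let $K_\theta=V_\theta\cup U_\theta$. Feasibility of $a$ bounds the $V_\theta\times U_\theta$ and $U_\theta\times U_\theta$ blocks of $\Delta$ by $RLe^{-Lh}=o(1)$. Together with (A.1), this gives, uniformly in $\theta$,
$$\|\Delta_{K_\theta K_\theta}\|=o(1). \tag{A.7}$$

Let $t_i=(n/\kappa_n)^{1/2}u^Tv_i$. Since $u$ is a unit vector, $\kappa_ntt^T/n\preceq G$. Consequently,
$$\int_{\mathcal I}t^2=O(L),\qquad\int_{K_\theta}t^2=O(1),\qquad\Lambda_{K_\theta}(t)\le1/\kappa+o(1). \tag{A.8}$$
On $S$ we have $t_i=1+g_i/r$, so $\int_S(t-1)^2\le4/r^2\to0$. Replacing $t$ by $1$ on $S$ changes $\int_{\mathcal I}\psi t$ by $o(1)$ and preserves (A.8). We make this replacement.

*Choice of a threshold.* We claim that $\int_{\mathcal I}\psi t$ is eventually bounded below by a positive constant, uniformly over $\mu$, clean samples in $\mathcal E$ and contaminations. Otherwise, $\int_{\mathcal I}\psi t\le o(1)$ along some sequence. Put $\omega=-1-t$ on $O$. By (A.5),
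$$\int_O\psi\omega=\int_S\psi-\int_O\psi-\int_{\mathcal I}\psi t\ge2\eta-o(1). \tag{A.9}$$

Let $\Theta$ consist of those $\theta\in[h,1]$ for which $\nu(U_{\theta-2h}\setminus U_\theta)\le L^{-1/8}$. The integral of this mass over $\theta$ is at most $2h$. By Markov's inequality, $[0,1]\setminus\Theta$ has length at most $3L^{-5/8}$.

The function $W(\theta)=\int_{U_\theta}\omega$ takes finitely many values, and is $O(L^{1/2})$ by (A.8). Let $\theta_*$ maximize it over $\Theta$, and write $U,V,K$ for the corresponding sets. Then
$$\int_{O\setminus U}\psi\omega=\int_0^{\theta_*}\{W(\theta)-W(\theta_*)\}\,d\theta\le o(1),$$
$$\int_U(1-\psi)\omega=\int_{\theta_*}^1\{W(\theta_*)-W(\theta)\}\,d\theta\ge-o(1),$$
because the integrands have the required signs on $\Theta$, and its complement contributes $O(L^{-1/8})$. Combining these with (A.9),
$$\int_U\psi\omega\ge2\eta-o(1),\qquad\int_U\omega\ge2\eta-o(1). \tag{A.10}$$

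*The contradiction.* Pass to a subsequence on which $\int_U\psi\to\tau\le\alpha$ and $\int_U(1-\psi)\to\rho\ge0$. By the Cauchy–Schwarz inequality,
$$\Big(\int_U\psi\omega\Big)^2\le\int_U\psi\,\int_U\omega^2 .$$
The last factor is bounded by (A.8). Hence $\tau>0$ and $\int_U\omega^2\ge4\eta^2/\tau-o(1)$.

By (A.6) and $\theta_*\in\Theta$, we have $\nu(V)\ge q-\rho-o(1)$. Moreover, $V$ contains every $i\in S$ with $\psi_i>0$, so (A.5) gives $\nu(V)\ge2\eta+\tau-o(1)$. Therefore, on $K$,
$$N_+=\nu(V)+\frac14\int_U\omega^2\ge\max(f_1-\rho,f_2)-o(1),$$
$$N_-=\nu(U)+\int_U\omega+\frac14\int_U\omega^2\ge f_2+\rho-o(1).$$
Now
$$\max(f_1-\rho,f_2)\,(f_2+\rho)\ge(f_1-\rho)f_2+f_2\rho=f_1f_2,$$
and
$$\frac12\int_K(t^2-1)=\int_U\omega+\frac12\int_U\omega^2\ge2\eta+\frac{2\eta^2}\tau-o(1).$$
It follows that $\Lambda_K(t)\ge F(\tau)-o(1)$. By Lemma 1, this contradicts (A.8), and the claim is proved.

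The claim gives $u^T\hat\beta_*\ge c_1\sqrt n$ for some $c_1>0$. The indices with $a_i>h$ lie in $K_h$, so by (A.7) their contribution to $\hat\beta_*$ has norm $O(\sqrt n)$. The others contribute at most $h\sqrt{nRL}=o(\sqrt n)$. This proves the angle bound. Finally, $r=\sqrt{\kappa_n}/\gamma\to\infty$. □

### A.4. Proof of Theorem 3

After rescaling $\beta$, problem (4.1) becomes minimization of $\sum_i\ell(\beta^Tv_i)+\lambda'\|\beta\|^2$, where $\lambda'=\gamma^2\lambda$. Work on $\mathcal E$, and let $m=\lfloor\alpha n\rfloor$ and $|S|=n-m$.

(i) Let $\varepsilon_{\rm LM}(\kappa)<\alpha<1/2$, so that $(1-\alpha/q)(1+q\kappa)<1$. Fix $S$ and put
$$H(\beta)=\sum_{i\in S}\ell(\beta^Tv_i)+\lambda'\|\beta\|^2,\qquad H_0=\min_{\beta\perp u}H(\beta).$$
For any $\beta$, the margins $\zeta=(\beta^Tv_i)_{i\in S}$ satisfy $\|\zeta\|^2\le(1+q\kappa+o(1))\|\beta\|^2$. Let $\zeta'$ be obtained by setting the $m-1$ entries of largest absolute value to zero. Then $\|\zeta'\|^2\le(1-\alpha/q+o(1))\|\zeta\|^2$.

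The projections of the clean $v_i$ onto $u^\perp$ have Gram matrix $(\Xi\Xi^T-gg^T)/p=I+o(1)$. Hence some $\beta'\perp u$ has margins $\zeta'$ and satisfies $\|\beta'\|^2\le(1+o(1))\|\zeta'\|^2\le\|\beta\|^2$. It follows that
$$H_0\le H(\beta)+(m-1)C_\ell\qquad\text{for all }\beta. \tag{A.11}$$

As in Zhao, Yu and Liu (2018), place all outliers at $v_i=-cu$ and let $c\to\infty$ with $n$ fixed. Moving a minimizer for $H_0$ by $-c^{-1/2}u$ shows that the optimal value has upper limit at most $H_0$.

Suppose that minimizers $\beta_c$ satisfy $\beta_c^Tu>0$ along a sequence $c\to\infty$. The penalty keeps them bounded, so we may assume $\beta_c\to\beta$. If $\beta^Tu>0$, their values tend to $H(\beta)+mC_\ell$, which exceeds $H_0$ by (A.11). If $\beta^Tu=0$, their values have lower limit at least $H_0+m\ell(0)>H_0$. Both cases are impossible. Thus, for large $c$, every minimizer satisfies $\beta^Tu\le0$.

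(ii) Let $\alpha<\varepsilon_{\rm LM}(\kappa)$, so that $\kappa q^2/(1+q\kappa)>\alpha$. Here $\lambda'=(1+2\gamma)^2$, and the classifier maximizes
$$J(\beta)=\sum_{i=1}^n\min\{(\beta^Tv_i)_+^2,1\}-\lambda'\|\beta\|^2 .$$
If $\beta^Tu\le0$, the clean terms sum to at most $\|\Xi\beta\|^2/p\le\lambda'\|\beta\|^2$, so $J(\beta)\le m$.

The shortest vector with $\beta^Tv_i=1$ on $S$ has squared norm $\mathbf 1^TG_{SS}^{-1}\mathbf 1=n\{q/(1+q\kappa)+o(1)\}$. For this vector,
$$J(\beta)\ge n\{\kappa q^2/(1+q\kappa)-o(1)\}>m .$$
Hence every maximizer has $\beta^Tu>0$, whatever the outliers are. Together with (i), this proves (ii). □

### A.5. Proof of Theorem 4

In this proof, $v_i$ and $G$ refer to the clean sample, and $\tilde v_i$ denotes an outlier. Put $\bar v=\sum_iv_i$. On $\mathcal E$, we have $\|G-I\|=o(1)$ and $\|\bar v\|=(1+o(1))\sqrt n$. Also, $u^T\bar v=\sqrt{n\kappa_n}+O_P(\gamma)$.

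(i) We use a transformation that fixes most of the sample, as in classical breakdown bounds [Davies and Gather (2005)]. Let $m=\lfloor(1+\delta)n\kappa_n\rfloor+1$. By equivariance, the law of the breakdown point does not depend on $u$, so we may take $u$ uniform.

Reflection in the span of the data shows that $\hat\beta=\sum_ic_iv_i$. If $\hat\beta=0$, breakdown has already occurred. Otherwise, let $O$ index the $m$ largest $|c_i|$, and let $\Pi$ be the projection onto the span of the remaining $v_i$. Since $\|G-I\|=o(1)$,
$$\|\hat\beta-\Pi\hat\beta\|^2\ge(1-o(1))\frac mn\|\hat\beta\|^2,\qquad\|\Pi u\|^2\le(1+o(1))\sum_i(u^Tv_i)^2=o(1).$$

Given the data, $u$ has density proportional to $\exp(r\sqrt p\,u^T\bar v)$. This is invariant under orthogonal maps fixing $\bar v$. Hence the inner product of $u$ with a data dependent unit vector orthogonal to $\bar v$ has second moment at most $1/(p-1)$. Decomposing $\Pi\hat\beta$ along $\bar v$ and its orthogonal complement gives
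$$u^T\Pi\hat\beta\le\|\hat\beta\|\{(1+o_P(1))\sqrt{\kappa_n}+O_P(p^{-1/2})\}.$$

Choose an orthogonal $Q$ that fixes the range of $\Pi$ pointwise and sends $\hat\beta-\Pi\hat\beta$ to a negative multiple of $u-\Pi u$. Applying $Q$ to the sample changes at most $m$ observations and produces the estimate $Q\hat\beta$. It satisfies
$$\frac{u^TQ\hat\beta}{\|\hat\beta\|}\le(1+o_P(1))\sqrt{\kappa_n}+O_P(p^{-1/2})-(1-o_P(1))\sqrt{m/n}.$$
This is negative with probability tending to one, because $m/n\ge\max\{(1+\delta)\kappa_n,1/n\}$ and $p/n\to\infty$.

(ii) Suppose that at most $m$ observations are replaced. Put $d_i=1-w_i$ on $S$ and $d_i=1$ on $O$. By (A.1), $\sum_S(1-w_i)\le\sum_S(1/w_i-1)\le m$. Thus $0\le d_i\le1$ and $\sum_id_i\le2m$. Moreover, by the constraint in Step 1,
$$\hat\beta_w=\bar v-\sum_id_iv_i+\sum_{i\in O}w_i\tilde v_i,\qquad\Big\|\sum_{i\in O}w_i\tilde v_i\Big\|\le\sqrt{mR}. \tag{A.12}$$
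Since $u^Tv_i=\sqrt{\kappa_n/n}+g_i/\sqrt p$, we obtain, uniformly over contaminations,
$$u^T\hat\beta_w\ge\sqrt{n\kappa_n}\,(1-2m/n)-O_P(\gamma)-2\gamma\sqrt{2m}-\sqrt{mR}.$$
Here $R\to1$ and $\gamma/\sqrt{n\kappa_n}=(nr^2)^{-1/2}\to0$. The right side is therefore positive with probability tending to one when $m\le(1-\delta)n\kappa_n$.

(iii) On $\mathcal E$, for large $n$, the clean sample has $w=\mathbf 1$, so its estimate is $\bar v$. By (A.12), the contaminated estimate satisfies
$$\bar v^T\hat\beta_w\ge n-2m-\sqrt{mn}-o(n).$$
This is positive for large $n$ whenever $m/n\le1/4-\delta$. □
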